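\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\SMP}{\textsc{Sub-$k$-MP}}
\newcommand{\MSMP}{\textsc{Mon-Sub-$k$-MP}}
\newcommand{\SSMP}{\textsc{Sym-Sub-$k$-MP}}
\newcommand{\kway}{\textsc{$k$-way}}
\newcommand{\MA}{MA-Min($\F$)}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\title{A Short Counting Proof of Oracle Hardness for\\ Submodular Partitioning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular $k$-multiway partitioning asks for a partition of a ground set into $k$ non-empty parts of least total cost, the cost of a part being given by a non-negative submodular function. Santiago showed that exponentially many value queries are needed to beat the factor $2$ for symmetric functions, or the factor $4/3$ for monotone ones. That proof relies on two lemmas of Svitkina and Fleischer, one proved by case analysis and the other by conditioning and a Chernoff bound.

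We give a self-contained proof of both results that needs none of these steps. It rests on one observation: the hard function is the minimum cut function of a tree with two hidden vertices. Submodularity is then immediate. Moreover, the cuts of this tree are Hamming distances, so the query bound comes down to a ratio of two binomial coefficients.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements. A function $f:2^V\to\R$ is \emph{submodular} if $f(A)+f(B)\geq f(A\cap B)+f(A\cup B)$ for all $A,B\subseteq V$. The standard example is the cut function of a graph with non-negative edge weights. In the \emph{value oracle model}, an algorithm learns about $f$ only by naming sets $S$ and being told $f(S)$. Our subject is the number of such queries needed for the following problem.

\textsc{Submodular $k$-Multiway Partitioning} (\SMP): The input is an integer $k\leq n$ and an oracle for a non-negative submodular function $f$. Writing $\uplus$ for disjoint union, the task is
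\[
\min \sum_{i=1}^k f(S_i):\quad S_1\uplus\cdots\uplus S_k=V,\quad S_1,\ldots,S_k\neq\emptyset .
\]
The problem is called \SSMP{} when $f$ is \emph{symmetric}, meaning that $f(S)=f(V\setminus S)$ for all $S$. It is called \MSMP{} when $f$ is \emph{monotone}, meaning that $f(A)\leq f(B)$ for all $A\subseteq B$.

Santiago \cite{santiago} proved oracle lower bounds for these two cases, and both are now known to give the best possible factor. The aim of this note is to prove them as simply as we can.

\subsection{Related work}

The problem goes back to Zhao, Nagamochi and Ibaraki \cite{zni}, whose greedy splitting algorithm has ratio $2-2/k$ on symmetric and on monotone functions. What else is known depends on the role of $k$.

\underline{For fixed $k$}, the central question is exact solvability. Liu, Shi and Xu \cite{lsx} recently gave a polynomial time algorithm for $k=5$; their paper has references for smaller $k$.

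\underline{For $k$ given in the input}, Manurangsi \cite{manurangsi} ruled out a $(2-\epsilon)$-approximation for graph cut functions under the Small Set Expansion Hypothesis. The unconditional bounds of $2-\epsilon$ for \SSMP{} and $4/3-\epsilon$ for \MSMP{} are from \cite{santiago}. Chandrasekaran and Wang \cite{cw} matched the second one with a $4/3$-approximation. For the variant with prescribed terminals, oracle lower bounds have been obtained by the symmetry gap method \cite{evw,bcj}.

The work closest to ours is \cite{santiago} together with that of Svitkina and Fleischer \cite{sf}, from which it takes its hard functions and their analysis. That analysis builds in turn on Feige, Mirrokni and Vondr\'ak \cite{fmv} and Goemans et al.\ \cite{ghim}. Later papers such as \cite{cw,bcks} quote the two bounds, and we know of no other proof of them.

\subsection{Our contributions}

We reprove the two hardness theorems of \cite{santiago}, with an explicit exponent. Both hold for adaptive randomized algorithms. It is enough to treat $\epsilon<1$, since increasing $\epsilon$ only asks more of the algorithm.

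\begin{theorem}\label{thm:sym}
Fix $0<\epsilon<1$. With $k$ part of the input, every $(2-\epsilon)$-approximation algorithm for \SSMP{} needs at least $2^{\epsilon^2n/9}$ value queries for all large even $n$.
\end{theorem}

\begin{theorem}\label{thm:mon}
Fix $0<\epsilon<1$. With $k$ part of the input, every $(\frac43-\epsilon)$-approximation algorithm for \MSMP{} needs at least $2^{\epsilon^2n/9}$ value queries for all large even $n$.
\end{theorem}

The earlier proof hides a set $R$ of size $n/2$ in the function
\begin{equation}\label{eq:old}
S\mapsto\min\Big\{|S|,\ \frac n2,\ \beta+|S\cap R|,\ \beta+|S\setminus R|\Big\}-\frac{|S|}{2}.
\end{equation}
Most of its work lies in showing that \eqref{eq:old} is a legal input and that a query seldom reveals anything about $R$. We observe that, up to scaling, \eqref{eq:old} is the cost of separating $S$ from $V\setminus S$ in a tree made of two stars. This one observation shortens both tasks to a few lines; see Table~\ref{table:comparison}. The only fact about submodular functions that we take as known is that graph cut functions are submodular, and we use no concentration inequality.

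\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.15\textwidth}|p{0.44\textwidth}|p{0.29\textwidth}|}
\hline
Step & Earlier proof & This note\\
\hline
The function is a legal input &
Cases on the sides of two added elements and on the term attaining the minimum, with separate computations for symmetry and non-negativity \cite[Lemma 3.1]{sf} &
It is a minimum cut in a tree (Claim~\ref{claim:cut})\\
\hline
A query seldom detects $R$ &
Show that $|S|=n/2$ is the worst case, pass to independent sampling by conditioning, then apply a Chernoff bound \cite[Lemma 3.2]{sf} &
Count the possible sets $S\sd R$, in the same way for every $S$ (Claim~\ref{claim:count})\\
\hline
\end{tabular}
\caption{The two steps of the earlier proof that we replace.}
\label{table:comparison}
\end{table}

The instances themselves are not new: our function \eqref{eq:new} is twice \eqref{eq:old} with $\beta=n/4+b/2$. The choice $k=n/2+1$, the cheap partition, and the passage to monotone functions are due to Santiago \cite{santiago}. Running the algorithm on a fixed reference function is the method of \cite{fmv,sf}. Representing submodular functions by cuts with auxiliary vertices is also a familiar device, and a single star is the usual gadget for $\min\{|S|,n-|S|\}$; see \cite{vbk}. Our count is the sphere-covering argument of coding theory.

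The remaining theorem of \cite{santiago} concerns the multi-agent problem \MA. Given a family $\F\subseteq 2^V$ and non-negative submodular functions $f_1,\ldots,f_k$, it asks to minimize $\sum_i f_i(S_i)$ subject to $S_1\uplus\cdots\uplus S_k\in\F$. Its \kway{} version also forbids empty parts.

\begin{theorem}\label{thm:agents}
Suppose that $\F$ is closed under taking supersets and that the $f_i$ are monotone. An $\alpha$-approximation for \MA{}, where $\alpha=\alpha(n,k)$, yields an $(\alpha+1)$-approximation for the \kway{} version. On some class of instances, the ratio $\alpha+\frac13-\epsilon$ needs exponentially many queries for every $\epsilon>0$.
\end{theorem}

The lower bound here is Theorem~\ref{thm:mon}, so it inherits the shorter proof. The reduction is already brief, and we claim no simplification of it. We include it in Section~\ref{sec:agents} so that all three theorems are proved in full.

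\section{Lower bounds in the value oracle model}

We consider algorithms that make at most $q=q(n)$ queries and that, on every input, attain the stated ratio with probability at least some constant $p>0$. By Markov's inequality, this also covers ratios that hold in expectation, at the price of halving $\epsilon$. Feasibility can be checked without queries, so we may assume that the output is always a partition into $k$ non-empty parts.

Throughout this section,
\[
n=2m,\qquad k=m+1,\qquad b=\lfloor \epsilon m/2\rfloor .
\]

\subsection{Hardness of factor $2$ for \SSMP}

Write $\|S\|=\min\{|S|,\,n-|S|\}$, and let $\sd$ denote symmetric difference. For $R\subseteq V$ define
\begin{equation}\label{eq:new}
f_R(S)=\min\big\{\,\|S\|,\ b+\|S\sd R\|\,\big\}.
\end{equation}
In particular, $f_\emptyset(S)=\|S\|$.

\begin{claim}\label{claim:cut}
Every $f_R$ is non-negative, symmetric and submodular.
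\end{claim}

\begin{proof}
Take two new vertices $x$ and $y$. Join $x$ to each element of $R$, and $y$ to each element of $V\setminus R$, by edges of weight $1$. Join $x$ to $y$ by an edge of weight $b$. For $S\subseteq V$, the cut function $\delta$ of this tree satisfies
\begin{align*}
\delta(S)&=|S|, & \delta(S\cup\{x\})&=b+|S\sd R|,\\
\delta(S\cup\{x,y\})&=n-|S|, & \delta(S\cup\{y\})&=b+n-|S\sd R|.
\end{align*}
So $f_R(S)=\min\{\delta(X):X\cap V=S\}$ is the least weight of a cut separating $S$ from $V\setminus S$. This is non-negative and symmetric. If $X$ and $Y$ attain the minimum for $A$ and $B$, then
\[
f_R(A)+f_R(B)=\delta(X)+\delta(Y)\geq\delta(X\cap Y)+\delta(X\cup Y)\geq f_R(A\cap B)+f_R(A\cup B).\qedhere
\]
\end{proof}

\begin{claim}\label{claim:count}
For each $S\subseteq V$, at most a fraction $n\,2^{-b^2/m}$ of the $m$-element sets $R\subseteq V$ satisfy $f_R(S)\neq\|S\|$.
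\end{claim}

\begin{proof}
Such an $R$ has $\|S\sd R\|<\|S\|-b\leq m-b$. Since $S\sd R$ determines $R$, the number of these sets is at most $2\sum_{j<m-b}\binom nj\leq n\binom{n}{m-b}$. Finally, as $1+t\geq 2^t$ for $0\leq t\leq 1$,
\[
\binom nm\Big/\binom{n}{m-b}=\prod_{i=1}^{b}\frac{m+i}{m-b+i}\geq\Big(1+\frac bm\Big)^{b}\geq 2^{b^2/m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Fix the random choices of the algorithm and run it on $f_\emptyset$. List the sets that it queries, followed by the parts $S_1,\ldots,S_k$ that it returns. The list has at most $q+k$ entries.

Let $R$ be an $m$-element set such that $f_R$ and $f_\emptyset$ agree on the whole list. On input $f_R$ the algorithm receives the same answers, and so returns the same partition. Its $m+1$ parts are non-empty, so each has at most $m$ elements, and its cost is
\[
\sum_{i=1}^k f_R(S_i)=\sum_{i=1}^k\|S_i\|=\sum_{i=1}^k|S_i|=2m .
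\]
The partition into $R$ and $m$ singletons costs at most $b+m$. Since
\[
(2-\epsilon)(m+b)\leq(2-\epsilon)(1+\epsilon/2)\,m<2m,
\]
the algorithm fails on $f_R$.

By Claim~\ref{claim:count}, the algorithm therefore succeeds for at most a fraction $(q+k)\,n\,2^{-b^2/m}$ of the $m$-element sets $R$. Averaging over its random choices shows that this quantity is at least $p$. As $b^2/m=\epsilon^2n/8-O(1)$, for large $n$ we get
\[
q\geq\frac pn\,2^{b^2/m}-k\geq 2^{\epsilon^2n/9}.\qedhere
\]
\end{proof}

\subsection{Hardness of factor $4/3$ for \MSMP}

\begin{proof}[Proof of Theorem \ref{thm:mon}]
Let $g_R(S)=f_R(S)+|S|$, which is non-negative and submodular by Claim~\ref{claim:cut}. Adding an element to $S$ changes each of $\|S\|$ and $\|S\sd R\|$ by at most $1$, so $g_R$ is monotone.

Now repeat the previous proof with $g_R$ and $g_\emptyset$, which agree exactly where $f_R$ and $f_\emptyset$ do. Every partition costs $2m$ more than before. The returned partition thus costs $4m$, while the optimum is at most $3m+b$. Since
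\[
(4/3-\epsilon)(3m+b)\leq(4/3-\epsilon)(3+\epsilon/2)\,m<4m,
\]
the same bound on $q$ follows.
\end{proof}

\section{The \kway{} version of multi-agent minimization}\label{sec:agents}

The argument in this section is Santiago's \cite{santiago}.

\begin{proof}[Proof of Theorem \ref{thm:agents}]
Let $OPT$ be the optimum of the \kway{} version. Allowing empty parts can only lower the optimum, so an $\alpha$-approximate solution $(S_1,\ldots,S_k)$ of \MA{} costs at most $\alpha\cdot OPT$.

By solving an assignment problem, find distinct elements $u_1,\ldots,u_k$ that minimize $\sum_i f_i(\{u_i\})$. One candidate takes an element from each part of an optimal \kway{} solution, so by monotonicity this minimum is at most $OPT$. Put
\[
T_i=\big(S_i\setminus\{u_1,\ldots,u_k\}\big)\cup\{u_i\}.
\]
These sets are non-empty and disjoint. Their union contains $\bigcup_i S_i$ and hence lies in $\F$. Also $f_i(T_i)\leq f_i(S_i\cup\{u_i\})\leq f_i(S_i)+f_i(\{u_i\})$, so their total cost is at most $(\alpha+1)\,OPT$.

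For the lower bound, take $\F=\{V\}$ and $f_1=\cdots=f_k=f$. Submodularity gives $\sum_i f(S_i)\geq f(V)+(k-1)f(\emptyset)$ for every feasible solution. Hence $(V,\emptyset,\ldots,\emptyset)$ is optimal for \MA{}, and we have $\alpha=1$. The \kway{} version is \MSMP{}, to which Theorem~\ref{thm:mon} applies.
\end{proof}

\section{Conclusion and open problems}

Both oracle thresholds for submodular partitioning follow from listing four cuts of a tree and comparing two binomial coefficients. The tree also shows how little has to be hidden. The cut function of a graph on $V$ alone can be learned with $O(n^2)$ queries, because the edge $uv$ has weight $\frac12\big(\delta(\{u\})+\delta(\{v\})-\delta(\{u,v\})\big)$. With two auxiliary vertices, beating the factor $2$ already takes exponentially many queries.

Our proof gives an exponent of order $\epsilon^2 n$. We do not know whether this dependence on $\epsilon$ is optimal, that is, whether $2^{O(\epsilon^2n)}n^{O(1)}$ queries suffice for the ratio $2-\epsilon$ in the symmetric case or $4/3-\epsilon$ in the monotone case.

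\end{document}
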